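# Optimal Correlator Banks for $M$-ary Signaling in Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$-ary signaling in i.i.d. non-Gaussian noise. The receiver has one correlator per message, possibly with an energy term, and all its weights may depend on the entire signal set. We assume that the noise has a strictly positive density and a finite fourth moment, and that the signals take values in a finite constellation. For $e^{nR}$ randomly drawn signals, of which a small fraction may be deleted, we find the exact optimal error exponent at every rate $R>0$. It is approached by weights that are a fixed function of the signal sample, and the energy term does not improve it. The highest reliable rate of random signals is the least mutual information over martingale couplings of the channel input and output. Weights that attain it are the slopes of a logistic regression. Finally, we optimize the signals and the receiver jointly under a power constraint, and find the exact zero-rate exponent over all signal sets. In this problem, the minimum-distance receiver is optimal.

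**Index terms:** correlation receiver, mismatched decoding, error exponent, martingale coupling, signal design.

## 1 Introduction

A bank of correlators is the standard receiver in digital communication, radar and sonar. It is simple to build, and in white Gaussian noise it is optimal. When the noise is not Gaussian, a designer with a tight hardware budget may wish to keep the bank and change only its weights.

For binary detection, this question was studied by Merhav [2], [3] and by Marciano and Merhav [1], who also derived the best combination of correlation and energy. For a pure correlator, the best weights are a non-linear function of a given signal. They become proportional to the signal when both are designed together. The paper [1] closes by asking how the weights should be set when there are $M$ messages.

Informally, the problem is as follows. One of the signals $\mathbf s_1,\dots,\mathbf s_M$ is sent, and the receiver observes
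$$Y_t=s_{m,t}+N_t,\qquad t=1,\dots,n.$$
It decides on the message with the largest score
$$T_m(\mathbf y)=\sum_{t=1}^n w_{m,t}y_t+\gamma_m\sum_{t=1}^n y_t^2+b_m. \tag{1}$$

The closest literature is that of mismatched decoding [4]. For a prescribed decoding metric, Csiszár and Körner [5] gave achievable rates and exponents. Matching converses for random codebooks appear in [6], [7], [8], and the zero-rate exponent of a discrete channel was found in [9]. Single-letter metrics were optimized in [10], and codebook-dependent Mahalanobis decoders were learned from data in [11].

The converses in these works do not cover the class (1), which has $(n+2)M$ free parameters. The weights of one message may be tuned to the positions of all the other signals. They may also vary with time, and differ between messages by many orders of magnitude. We obtain the following results, for finite constellations and for noise with a strictly positive density and a finite fourth moment.

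1. For a random signal set, from which a small fraction may be deleted, we find the exact error exponent of the best receiver (1) at every positive rate. It is approached by $w_{m,t}=g(s_{m,t})$ and $\gamma_m=0$, so only one number per constellation point has to be designed.
2. For a random signal set, we find the highest rate at which some receiver (1) is reliable, together with weights that attain it.
3. Over all power-limited signal sets with $M\to\infty$, and all receivers (1), we find the best error exponent. The minimum-distance receiver approaches it. For symmetric infinitely divisible noise, it has a closed form.

The direct parts are essentially the bounds of [5], [6], optimized over the metric. The main contribution lies in the converses. At positive rates these concern random signal sets and their large subsets, and we do not determine the capacity over all signal sets.

Section 2 formulates the problem. Section 3 states the first two results and constructs the correlators. Section 4 proves the converses and treats joint optimization, and Section 5 concludes. Two lemmas are proved in the Appendix.

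## 2 Problem Formulation and Preliminaries

The noise samples are independent copies of a zero-mean random variable $N$, which includes any signal-induced noise in the sense of [1]. Throughout, $N$ has a density $f$ that is positive everywhere, and $\mathbb E N^4<\infty$. Symmetry is not assumed. We write
$$f_s(y)=f(y-s),\qquad \Lambda(v)=\ln\mathbb E e^{vN}\in[0,\infty],\qquad \Lambda^*(x)=\sup_v\{vx-\Lambda(v)\}.$$

A *receiver* is any choice of the parameters in (1). Its error probability for message $m$ is
$$P_e(m)=\Pr\{T_j(\mathbf Y)\ge T_m(\mathbf Y)\text{ for some }j\ne m\mid \mathbf s_m\text{ is sent}\}.$$
For a collection $\mathcal A$ of signals, $P^*(\mathcal A)$ denotes the infimum of $\max_{m\in\mathcal A}P_e(m)$ over all receivers for $\mathcal A$.

Let $\mathcal S\subset\mathbb R$ be a finite constellation with at least two points. Let $p$ be a positive distribution on $\mathcal S$, with mean $\bar s$. A *random signal set* of rate $R>0$ consists of $M=\lceil e^{nR}\rceil$ signals whose samples are drawn independently from $p$.

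For a law $Q$ of $(S,S',Y)\in\mathcal S\times\mathcal S\times\mathbb R$ with $\mathbb E|Y|<\infty$, define
$$D(Q)=\mathbb E\,D(Q_{Y|S}\|f_S),\quad I_1(Q)=\mathbb E\,D(Q_{S'|S}\|p),\quad I_2(Q)=\mathbb E\,D(Q_{S'|S,Y}\|p),$$
$$J(Q)=D(Q)+[I_2(Q)-R]_+,\qquad \Delta_Q(s)=\mathbb E\big[Y(1\{S'=s\}-1\{S=s\})\big].$$
The first four functionals are convex in $Q$. If $S'\sim p$, then $I_1=I(S;S')$ and $I_2=I(S';S,Y)$. The map $Q\mapsto\Delta_Q$ is linear, with values in $\mathcal L=\{d\in\mathbb R^{\mathcal S}:\sum_s d(s)=0\}$.

Call a density *regular* if it has bounded support and is at most a constant multiple of $\min_s f_s$. The normalized restriction of $\min_s f_s$ to a bounded interval is regular. By mixing two such densities, we obtain every mean in a given bounded range, with common constants.

For $d\in\mathcal L$, let $Q[d]$ be the following law. The symbols $S,S'$ are independent with law $p$, and $Y$ is drawn from a regular density that depends only on $S'$ and has mean $d(S')/p(S')$. Then $\mathbb EY=0$, so $\Delta_{Q[d]}=d$. Moreover, $J(Q[d])$ is bounded for bounded $d$, and it remains so if the marginals of $S$ and $S'$ are changed.

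## 3 Receivers Based on Correlation

### 3.1 Optimal Correlators for a Random Signal Set

Define
$$E(R,p)=\inf\{J(Q):\ Q_S=Q_{S'}=p,\ \ I(S;S')\le R,\ \ \Delta_Q=0\}. \tag{2}$$
This is a convex program, and it is finite because $Q[0]$ is feasible. The last constraint says that $\mathbb E[Y|S=s]=\mathbb E[Y|S'=s]$ for every $s$.

**Theorem 1.** *Let the assumptions of Section 2 hold, and fix $R>0$ and $\epsilon>0$. There exist $c>0$ and $g:\mathcal S\to\mathbb R$ such that, with probability tending to one, the random signal set has the following properties.*

*(a) After at most $e^{-cn}M$ signals are deleted, the receiver $w_{m,t}=g(s_{m,t})$, $\gamma_m=b_m=0$ satisfies $P_e(m)\le e^{-n(E(R,p)-\epsilon)}$ for every remaining $m$.*

*(b) Every subcollection $\mathcal A$ with $|\mathcal A|\ge e^{-cn}M$ satisfies $P^*(\mathcal A)\ge e^{-n(E(R,p)+\epsilon)}$.*

*Proof.* Part (b) is proved in Section 4.1. For (a), write $E=E(R,p)$. We may assume that $E>\epsilon$.

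*Choice of $g$.* The set
$$\mathcal D=\{\Delta_Q:\ Q_S=Q_{S'}=p,\ I_1(Q)\le R,\ J(Q)\le E-\epsilon/4\}$$
is convex and does not contain $0$. Hence there is a non-zero $g\in\mathcal L$ with $\langle g,d\rangle\le0$ on $\mathcal D$.

We claim that for some $\delta>0$, every $Q$ whose $S$- and $S'$-marginals are within $\delta$ of $p$ obeys
$$I_1(Q)\le R+\delta\ \text{ and }\ \langle g,\Delta_Q\rangle\ge0\quad\Longrightarrow\quad J(Q)\ge E-\epsilon/2. \tag{3}$$
Suppose that $Q$ violates (3). Form $\tilde Q=(1-\eta)Q+\eta Q^1$, where $Q^1$ is $Q[g]$ with its two marginals adjusted so that those of $\tilde Q$ equal $p$. Since $J(Q^1)$ is bounded, a small fixed $\eta$ gives $J(\tilde Q)\le E-\epsilon/4$. As $\delta\to0$, we have $I_1(Q^1)\to0$ and $\langle g,\Delta_{Q^1}\rangle\to\|g\|_2^2$, uniformly in $Q$. Thus, for small $\delta$, $I_1(\tilde Q)\le R$ and $\langle g,\Delta_{\tilde Q}\rangle>0$. This contradicts the choice of $g$.

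*Deletion.* Delete the signals whose type is not within $\delta$ of $p$. Also delete $\mathbf s_m$ if the joint type of $(\mathbf s_m,\mathbf s_j)$ has $I_1>R+\delta$ for some $j\ne m$. By the method of types, the expected fraction deleted is exponentially small.

*Error probability.* Fix a value of $\mathbf s_m$ whose type is within $\delta$ of $p$. Let $\mathcal E$ be the event that some other signal $\mathbf s_j$ has type within $\delta$ of $p$, has $I_1\le R+\delta$ jointly with $\mathbf s_m$, and satisfies $T_j(\mathbf Y)\ge T_m(\mathbf Y)$.

Following the conditioning method of [13], let $\tilde P$ be the law of $\mathbf Y$ and the other signals given $\mathcal E$. Let $\mathbf S'$ be the first signal that witnesses $\mathcal E$. Let $Q$ be the law of $(s_{m,t},S'_t,Y_t)$ under $\tilde P$, at a uniformly chosen time $t$. By convexity, $Q$ meets the hypotheses of (3). The chain rule gives
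$$-\ln\Pr(\mathcal E)=D\Big(\tilde P_{\mathbf Y}\Big\|\prod_t f_{s_{m,t}}\Big)+\tilde{\mathbb E}\,D\big(\tilde P_{\text{other signals}|\mathbf Y}\,\big\|\,p^{n(M-1)}\big).$$
The first term is at least $nD(Q)$, by superadditivity and convexity of divergence.

The second term is non-negative. Appending the index of $\mathbf S'$, with a uniform reference law, increases it by $\ln(M-1)$. By data processing, it is therefore at least
$$\tilde{\mathbb E}D(\tilde P_{\mathbf S'|\mathbf Y}\|p^n)-nR\ge n(I_2(Q)-R).$$
Thus $\Pr(\mathcal E)\le e^{-nJ(Q)}\le e^{-n(E-\epsilon/2)}$. Finally, delete every $m$ for which the probability of $\mathcal E$, given the signal set, exceeds $e^{-n(E-\epsilon)}$. Markov's inequality completes the proof. ∎

**Example 1.** Take equiprobable 4-ASK symbols $\{\pm a,\pm3a\}$ and Laplace noise, $f(y)=\frac q2e^{-q|y|}$. For $Q$ feasible in (2) and any $g$, the variational formula for divergence gives
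$$J(Q)+R\ge\mathbb E D(Q_{Y|S,S'}\|f_S)\ge\mathbb E\big[(g(S)-g(S'))S-\Lambda(g(S')-g(S))\big].$$
Choosing $g(s)=\frac v2\operatorname{sgn}(s)$ and optimizing over $v$ yields
$$\liminf_{R\to0}E(R,p)\ge\tfrac12\Lambda^*(2a)\sim qa\qquad(a\to\infty).$$
Now consider the minimum-distance receiver. A typical pair of signals has squared distance $10a^2n+o(n)$, and differs by $6a$ at some time. One noise sample of size $5an/6+o(n)$ at that time causes an error with probability at least $1/2$. The exponent is thus at most $5qa/6$. At low rates and large amplitudes, hard-limited weights are strictly better.

### 3.2 The Highest Reliable Rate

Let $S\sim p$ and $Y=S+N$. A *martingale coupling* is a joint law of $(S',Y)$ with the same two marginals as $(S,Y)$ and with $\mathbb E[Y|S']=S'$. Define
$$I^*(p)=\inf\{I(S';Y):\ (S',Y)\text{ is a martingale coupling}\},$$
$$\ell(g,b)=\mathbb E\Big[g(S)Y+b(S)-\ln\sum_sp(s)e^{g(s)Y+b(s)}\Big].$$
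Maximizing $\ell$ is the multinomial logistic regression of $S$ on $Y$.

**Theorem 2.** *Let the assumptions of Section 2 hold. Then $I^*(p)=\max_{g,b}\ell(g,b)$, and the following hold for the random signal set.*

*(a) If $R<I^*(p)$ and $(g,b)$ maximizes $\ell$, then the average error probability of the receiver $w_{m,t}=g(s_{m,t})$, $\gamma_m=0$, $b_m=\sum_tb(s_{m,t})$ tends to zero in probability.*

*(b) If $R>I^*(p)$, there is $c>0$ such that, with probability tending to one, every receiver has average error probability at least $c$.*

*Proof.* The function $\ell$ is concave, and is unchanged by adding constants to $g$ or to $b$. It is at most
$$-\ln\min_sp(s)-\mathbb E\big[\max_s\{g(s)Y+b(s)\}-g(S)Y-b(S)\big].$$
The expectation is continuous and positively homogeneous in $(g,b)$. Since $f>0$, it vanishes only if $g$ and $b$ are constant. Hence $\ell$ has a maximizer $(g,b)$.

Put $F(y)=\ln\sum_sp(s)e^{g(s)y+b(s)}$ and $Q^*(s|y)=p(s)e^{g(s)y+b(s)-F(y)}$. The first-order conditions say exactly that $Q^*$ defines a martingale coupling. Every martingale coupling satisfies
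$$I(S';Y)\ge\mathbb E\ln\frac{Q^*(S'|Y)}{p(S')}=\ell(g,b),$$
with equality for $Q^*$. This proves the formula.

For (a), fix $R<R'<I^*(p)$. The score of the transmitted signal exceeds $\sum_tF(Y_t)+nR'$ with probability tending to one. By Markov's inequality, any given other score does so with probability at most $e^{-nR'}$. The union bound proves (a). Part (b) is proved in Section 4.1. ∎

We add two remarks.

1. The coupling $Q^*$ is known as the martingale Schrödinger bridge, and the duality above is a finite-alphabet case of that of Nutz and Wiesel [12]. Theorem 2 gives it an operational meaning.
2. The loss relative to maximum-likelihood decoding is $I(S;Y)-I^*(p)=\mathbb ED(P_{S|Y}\|Q^*(\cdot|Y))$. It vanishes exactly when the true posterior has the logistic form.

## 4 Receivers Based on Linear Combinations of Correlation and Energy

Put $\hat{\mathbf y}=(\mathbf y,\|\mathbf y\|_2^2)$ and $\mathbf u_m=(\mathbf w_m,\gamma_m)$. We regard $T_m=\langle\mathbf u_m,\cdot\rangle+b_m$ as an affine function on $\mathbb R^{n+1}$. For $\tau\ge1$, we use the interpolation norm familiar from Rademacher sums [14],
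$$\|\mathbf w\|_{(\tau)}=\min_{\mathbf w'+\mathbf w''=\mathbf w}\{\|\mathbf w'\|_1+\tau\|\mathbf w''\|_2\}=\max\{\langle\mathbf w,\mathbf z\rangle:\|\mathbf z\|_\infty\le1,\ \|\mathbf z\|_2\le\tau\}. \tag{4}$$
It satisfies $\|\mathbf w\|_2\le\|\mathbf w\|_{(\tau)}$. For $\mathbf u=(\mathbf w,\gamma)$, set $\|\mathbf u\|=\|\mathbf w\|_{(\tau)}+\tau\sqrt n|\gamma|$.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent, with densities from a fixed finite family of strictly positive densities with finite fourth moments. For every $L>0$ there is $C_L$ such that, for $1\le\tau\le\sqrt n/C_L$ and all $\mathbf u$,*
$$\Pr\{\langle\mathbf u,\hat{\mathbf Y}-\mathbb E\hat{\mathbf Y}\rangle\ge L\|\mathbf u\|\}\ge e^{-C_L\tau^2}.$$

The proof is in the Appendix. Taking $\mathbf u=\mathbf u_j-\mathbf u_m$ shows that a small error probability forces a margin:
$$\Pr\{T_j\ge T_m\}<e^{-C_L\tau^2}\quad\Longrightarrow\quad(T_m-T_j)(\mathbb E\hat{\mathbf Y})>L\|\mathbf u_m-\mathbf u_j\|. \tag{5}$$

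### 4.1 The Converse for a Random Signal Set

Call $Q$ a *test law* if $Q_S=Q_{S'}=p$, $Q_{SS'}>0$, $I(S;S')<R$, and for some $\eta>0$,
$$\mathbb E[Y|S'=s]-\mathbb E[Y|S=s]=\eta(s-\bar s),\qquad s\in\mathcal S. \tag{6}$$
We use two kinds of test laws.

- *Case A.* Each $Q_{Y|S=s}$ has bounded support and a bounded density with respect to $f_s$. Here we fix $\epsilon>0$ and put $\Gamma=e^{n(J(Q)+\epsilon)}$.
- *Case B.* $Q_{Y|S=s}=f_s$ and $I_2(Q)<R$. Here we put $\Gamma=1$.

For $\mathbf s\in\mathcal S^n$, let $\tilde{\mathbf s}=\mathbf s-\bar s\mathbf 1$ and
$$\mathbf a(\mathbf s)=\big(\mathbb E[Y|S=s_1],\dots,\mathbb E[Y|S=s_n],\ n\mathbb EY^2\big),\qquad\mathbf a'(\mathbf s)=\mathbf a(\mathbf s)+(\eta\tilde{\mathbf s},0).$$
Under $Q^n$, we have the concentration bounds
$$\mathbb E\sup_{\mathbf u}\Pr\{\langle\mathbf u,\hat{\mathbf Y}-\mathbf a(\mathbf S)\rangle>K\|\mathbf u\|\mid\mathbf S\}\le\pi,\quad\text{and the same for }(\mathbf a',\mathbf S'), \tag{7}$$
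$$\sup_{\mathbf w}\Pr\{\langle\mathbf w,\tilde{\mathbf S}\rangle>K\|\mathbf w\|_{(\tau)}\}\le\pi,\qquad\Pr\{|\|\mathbf S\|_2^2-n\mathbb ES^2|>K\tau\sqrt n\}\le\pi. \tag{8}$$
In Case A, they hold with $\pi=3e^{-\tau^2}$ and a constant $K$ depending only on $Q$. To see this, split $\mathbf w$ as in (4), bound the $\mathbf w'$ part deterministically, and apply Hoeffding's inequality to the $\mathbf w''$ part and to the energy. In Case B we take $\tau=1$, and Chebyshev's inequality gives them for every $K$, with $\pi=O(K^{-2})$.

Let $k(\mathbf s,\mathbf s')=Q^n(\mathbf s,\mathbf s')/(p^n(\mathbf s)p^n(\mathbf s'))$. Given the signal set, define a measure on triples consisting of a transmitted message, a competitor and an output:
$$\Phi(m,j,d\mathbf y)=\frac{k(\mathbf s_m,\mathbf s_j)\,Q^n(d\mathbf y|\mathbf s_m,\mathbf s_j)}{M(M-1)},\qquad m\ne j.$$

**Lemma 2.** *There are $c>0$ and $\kappa\ge2$, depending only on $Q,R,\epsilon$, with the following property. Let $\zeta=e^{-cn}$, and fix deterministic $\tau,K,\pi$ as above and $\beta\in[4\zeta,1]$. With probability tending to one:*

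*(i) $\Phi\{m\in\mathcal U,\ j\in\mathcal V\}\ge(\beta/4)^\kappa$ for all disjoint sets $\mathcal U,\mathcal V$ of at least $\beta M$ messages each.*

*(ii) For all $\mathbf u_1,\dots,\mathbf u_M$, each of the events $\langle\mathbf u_m,\hat{\mathbf y}-\mathbf a(\mathbf s_m)\rangle>K\|\mathbf u_m\|$ and $\langle\mathbf u_j,\hat{\mathbf y}-\mathbf a'(\mathbf s_j)\rangle<-K\|\mathbf u_j\|$ has $\Phi$-measure at most $\pi+\zeta$.*

*(iii) $\Phi\{\mathbf y\in\mathcal E_m\}\le\zeta+\frac\Gamma M\sum_m\Pr\{\mathbf s_m+\mathbf N\in\mathcal E_m\}$ for all Borel sets $\mathcal E_1,\dots,\mathcal E_M$.*

*(iv) The bounds (8) hold for a uniformly chosen signal of the set, with $\pi+\zeta$ in place of $\pi$.*

The proof is in the Appendix. The next proposition is the main step. Its proof does not require the weights of different messages to have comparable sizes.

**Proposition 1.** *Let $L=2K+2K/\eta$, and let $C_L$ correspond to the family $\{f_s\}$. Suppose that $\tau\le\sqrt n/C_L$, $\beta M\ge3$ and $6(\pi+\zeta)\le(\beta/4)^\kappa$, and that (i)–(iv) hold. Then every $\mathcal A$ with $|\mathcal A|\ge20\beta M$ satisfies*
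$$P^*(\mathcal A)\ge\min\Big\{e^{-C_L\tau^2},\ \frac{(\beta/4)^\kappa}{2\Gamma}\Big\}.$$

*Proof.* Consider a receiver for $\mathcal A$ whose maximal error probability $P_{\max}$ is below $e^{-C_L\tau^2}$.

*Step 1: margins.* By (iv), a subset $\mathcal A_1$ of at least $19\beta M$ signals has energies within $K\tau\sqrt n$ of $n\mathbb ES^2$. Under message $m$, $\mathbb E\hat{\mathbf Y}=(\mathbf s_m,\|\mathbf s_m\|_2^2+n\mathbb EN^2)$. Add the two inequalities (5) for the ordered pairs $(m,j)$ and $(j,m)$. The energy coordinate contributes at most $2K\|\mathbf u_m-\mathbf u_j\|$, so
$$\langle\mathbf w_m-\mathbf w_j,\tilde{\mathbf s}_m-\tilde{\mathbf s}_j\rangle\ge2(L-K)\|\mathbf u_m-\mathbf u_j\|,\qquad m,j\in\mathcal A_1. \tag{9}$$

*Step 2: choice of an origin.* Draw $m,j,l$ independently and uniformly from $\mathcal A_1$. By symmetry, $\|\mathbf u_m-\mathbf u_j\|$ is a longest side of the triangle $\mathbf u_m,\mathbf u_j,\mathbf u_l$ with probability at least $1/3$. Fix $l$ for which this holds for at least a third of the pairs $(m,j)$.

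Subtract $\mathbf u_l$ from all the weight vectors. This changes no decision, and these pairs now satisfy
$$2\|\mathbf u_m-\mathbf u_j\|\ge\|\mathbf u_m\|+\|\mathbf u_j\|.$$
By (iv), all but a fraction $2(\pi+\zeta)/(19\beta)\le1/12$ of the pairs satisfy both $\langle\mathbf w_m,\tilde{\mathbf s}_j\rangle\ge-K\|\mathbf u_m\|$ and $\langle\mathbf w_j,\tilde{\mathbf s}_m\rangle\ge-K\|\mathbf u_j\|$. For at least a quarter of the pairs, (9) therefore gives
$$\langle\mathbf w_m,\tilde{\mathbf s}_m\rangle+\langle\mathbf w_j,\tilde{\mathbf s}_j\rangle\ge(L-2K)(\|\mathbf u_m\|+\|\mathbf u_j\|).$$
Each such pair has a member in
$$\mathcal B=\{m\in\mathcal A_1:\ \eta\langle\mathbf w_m,\tilde{\mathbf s}_m\rangle\ge2K\|\mathbf u_m\|\}.$$
Hence $|\mathcal B|\ge19\beta M/8$.

*Step 3: a median split.* Put $\theta_m=T_m(\mathbf a(\mathbf s_m))+K\|\mathbf u_m\|$. The definition of $\mathcal B$ says that
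$$\theta_m\le T_m(\mathbf a'(\mathbf s_m))-K\|\mathbf u_m\|,\qquad m\in\mathcal B.$$
Order $\mathcal B$ by $\theta_m$, and let $\mathcal U$ and $\mathcal V$ be its lower and upper halves. Both have at least $\beta M$ elements. If $m\in\mathcal U$, $j\in\mathcal V$, and neither event in (ii) occurs, then
$$T_m(\hat{\mathbf y})\le\theta_m\le\theta_j\le T_j(\hat{\mathbf y}).$$
Thus $\mathbf y$ is an error for message $m$. By (i)–(iii),
$$(\beta/4)^\kappa\le2(\pi+\zeta)+\zeta+\Gamma P_{\max},$$
which gives $P_{\max}\ge(\beta/4)^\kappa/(2\Gamma)$. ∎

*Proof of Theorem 1(b).* Take $Q^0$ feasible in (2), with $J(Q^0)<E(R,p)+\epsilon$. Let $r(s,y)$ be the density of $Q^0_{Y|S=s}$ with respect to $f_s$. Define $Q^B$ by replacing $Y$ with an independent draw from a fixed regular density whenever $|Y|>B$ or $r(S,Y)>B$.

The law of $(S,S')$ is unchanged. As $B\to\infty$, dominated convergence gives $\Delta_{Q^B}\to0$. It also gives $D(Q^B)\to D(Q^0)$, because the new density ratio tends to $r$ and is at most $r$ plus a constant. Since $S'$ takes finitely many values, $I_2$ is continuous in total variation. Hence $J(Q^B)\to J(Q^0)$.

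Set
$$Q=(1-\eta)Q^B+\eta Q[d],\qquad d(s)=p(s)(s-\bar s)-\frac{1-\eta}{\eta}\Delta_{Q^B}(s).$$
Choose $\eta$ small, and then $B$ large, with $\|\Delta_{Q^B}\|_\infty\le\eta$ so that $d$ stays bounded. By convexity, $J(Q)<E(R,p)+2\epsilon$ and $I(S;S')\le(1-\eta)R$. Also $Q_{SS'}>0$ and (6) holds. So $Q$ is a test law of Case A.

Take $\tau^2=\delta n$ with $\delta=\min\{\epsilon/C_L,C_L^{-2}\}$, and take $\beta=e^{-c'n}$ with $0<\kappa c'<\min\{\delta,c,\epsilon,R\}$. For large $n$, Proposition 1 gives $P^*(\mathcal A)\ge e^{-n(E(R,p)+4\epsilon)}$ whenever $|\mathcal A|\ge e^{-c'n/2}M$. Since $\epsilon$ is arbitrary, the claim follows. ∎

*Proof of Theorem 2(b).* Let $h$ be the difference of two regular densities with means $1$ and $0$. For small $\eta_0>0$, the function
$$p(s)\,[f_s(y)+\eta_0(s-\bar s)h(y)]$$
is a joint density of $(S',Y)$ with the prescribed marginals. It satisfies $\mathbb E[Y|S'=s]=s+\eta_0(s-\bar s)$.

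Mix it into $Q^*$ with a weight small enough that $I(S';Y)<R$. Then draw $S$ from the true posterior given $Y$, conditionally independently of $S'$. We have $I(S;S')\le I_2=I(S';Y)<R$, and $Q_{SS'}>0$ because $f>0$. This is a test law of Case B.

Take $\beta=1/40$, and take $K$ so large that $12\pi\le(\beta/4)^\kappa$. Proposition 1 bounds $P^*(\mathcal A)$ below by a positive constant whenever $|\mathcal A|\ge M/2$. For any receiver, apply this to the half of the messages with the smallest error probabilities. ∎

### 4.2 Joint Optimization of the Signals and the Correlators

We now allow arbitrary signal sets. Let $E_0(P)$ be the supremum of $\limsup_n-\frac1n\ln P^*(\mathcal C_n)$ over all finite constellations $\mathcal S$ and all sequences $\mathcal C_n\subset\mathcal S^n$ such that $|\mathcal C_n|\to\infty$ and every signal has energy at most $nP$. The constellation does not depend on $n$.

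**Theorem 3.** *Let the noise satisfy the assumptions of Section 2, and let $P>0$. Then*
$$E_0(P)=\sup\Big\{\sqrt{\tfrac P2\,\mathbb E(W-W')^2}-\mathbb E\Lambda(W-W')\Big\}, \tag{10}$$
*where the supremum is over finitely-valued $(U,W,W')$ such that $W$ and $W'$ are i.i.d. given $U$. It is approached with the minimum-distance receiver, $\mathbf w_m=\mathbf s_m$, $\gamma_m=0$, $b_m=-\|\mathbf s_m\|_2^2/2$.*

*If $N$ is also symmetric and infinitely divisible, then $E_0(P)=\frac12\Lambda^*(\sqrt P)$, and binary signals suffice.*

*Proof.* *Achievability.* Fix $P'<P$ and a non-degenerate $(U,W)$ with $\mathbb E\Lambda(W-W')<\infty$. Let $S=(W-\mathbb E[W|U])/\lambda$, where $\lambda>0$ makes $\mathbb ES^2=P'$. Fix a sequence whose type tends to the law of $U$, and draw $n$ signals independently from $P_{S|U}$ along it.

With probability tending to one, all energies are at most $nP$ and all pairs have asymptotically the nominal joint type. The Chernoff bound with parameter $\lambda$ gives the minimum-distance receiver an exponent of at least $\lambda P'-\mathbb E\Lambda(W-W')$. This is the expression in (10) with $P'$ in place of $P$. Let $P'\to P$.

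*A single-letter duality.* Fix a distribution $q$ on $\mathcal S$, and let $S,S'$ be i.i.d. with law $q$. Consider kernels $V(y|s,s')$ for which $\ln(V/f_s)$ is bounded. Let $\psi(d)$ be the infimum of $\mathbb ED(V(\cdot|S,S')\|f_S)$ subject to $\Delta=d$.

Such kernels can have arbitrary means. Hence $\psi$ is finite and convex on the vectors $d\in\mathcal L$ that vanish off the support of $q$. It therefore has a subgradient $g_q$ at $0$, and the variational formula for divergence gives
$$\psi(0)=\inf_V\{\mathbb ED(V\|f_S)-\langle g_q,\Delta\rangle\}=\operatorname{Cov}_q(g_q(S),S)-\mathbb E\Lambda(g_q(S')-g_q(S)). \tag{11}$$
Clipped exponential tilts show that our restricted kernels suffice in that formula. Denote the value (11) by $e(q)$. Choose a kernel $V_q$ with $\Delta=0$ and divergence at most $e(q)+\epsilon$.

*Extraction of a symmetric subset.* Suppose that, along a subsequence, there are receivers for $\mathcal C_n$ with maximal error probability at most $e^{-nE}$. As in [9], we use Ramsey's theorem.

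Order the signals, and color each increasing $r$-tuple by its joint type, quantized to accuracy $1/r$ in total variation. For large $n$, there are $2r$ signals whose increasing $r$-tuples all have the same color. Among the first $r$ of them, all increasing $k$-tuples then have joint types within $1/r$ of each other.

Let $r\to\infty$ and pass to a diagonal subsequence. The joint types converge to the law of an infinite sequence $(S_i)$ that is invariant under taking subsequences. By Ryll-Nardzewski's theorem [16, Theorem 1.1], every such sequence is exchangeable. So for each fixed $k\ge2$, we obtain signals $\mathbf s_1,\dots,\mathbf s_k$ whose joint type tends to an exchangeable law, with $\mathbb ES_1^2\le P$.

*Converse.* Let $q_t$ be the empirical distribution of $s_{1,t},\dots,s_{k,t}$, and let $\hat q$ be that of $S_1,\dots,S_k$. For all $i,j$, let
$$V_{ij}=\prod_tV_{q_t}(\cdot|s_{i,t},s_{j,t}),$$
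and let $\mathbf v_{ij}=(\mathbf y_{ij},\rho_{ij})$ be the mean of $\hat{\mathbf Y}$ under $V_{ij}$. The condition $\Delta=0$ gives exactly
$$\sum_j\mathbf y_{ij}=\sum_j\mathbf y_{ji}\qquad\text{for every }i. \tag{12}$$
By exchangeability, $\rho_{ij}-\rho_{ji}=o(n)$. For the same reason, the normalized divergences $\frac1nD(V_{ij}\|\prod_tf_{s_{i,t}})$, $i\ne j$, have a common limit $D_k$. Averaging over pairs gives
$$(1-1/k)D_k\le\mathbb E\,e(\hat q)+\epsilon.$$

Suppose that $E>D_k$. The log-likelihood ratios are bounded, so a change of measure and Hoeffding's inequality show that $V_{ij}\{T_j\ge T_i\}$ is exponentially small for $i\ne j$. Apply (5) under $V_{ij}$, with $L=1$, $\tau^2=\delta n$ and $\delta$ small. This gives
$$(T_i-T_j)(\mathbf v_{ij})>\sqrt\delta\,n|\gamma_i-\gamma_j|,\qquad i\ne j.$$
By (12), however,
$$\sum_{i,j}(T_i-T_j)(\mathbf v_{ij})=\frac12\sum_{i,j}(\gamma_i-\gamma_j)(\rho_{ij}-\rho_{ji})\le o(n)\sum_{i,j}|\gamma_i-\gamma_j|.$$
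This is a contradiction, so $E\le D_k$.

In (11), take $U=\hat q$, $W=g_U(S)$ and $W'=g_U(S')$. Since $\mathbb E\operatorname{Var}_{\hat q}(S)\le P$, the Cauchy–Schwarz inequality bounds $\mathbb E\,e(\hat q)$ by the right side of (10). Letting $\epsilon\to0$ and $k\to\infty$ proves (10).

*Infinitely divisible noise.* By the Lévy–Khintchine formula and symmetry, $\Lambda(v)=\sum_{i\ge1}c_iv^{2i}$ with $c_i\in[0,\infty]$. Let $Z=W-W'$ and $\mathbb EZ^2=2x^2>0$.

Given $U$, let $\mu_2,\mu_4$ be the central moments of $W$. Then $\mathbb E[Z^4|U]=2\mu_4+6\mu_2^2\ge8\mu_2^2$, so $\mathbb EZ^4\ge8x^4$. Jensen's inequality, under the law weighted by $Z^2$, now gives
$$\mathbb EZ^{2i}\ge\mathbb EZ^2\,\big(\mathbb EZ^4/\mathbb EZ^2\big)^{i-1}\ge\tfrac12(2x)^{2i}.$$
Hence $\mathbb E\Lambda(Z)\ge\frac12\Lambda(2x)$, with equality for equiprobable $W=\pm x$. Thus (10) equals $\sup_x\{\sqrt Px-\frac12\Lambda(2x)\}=\frac12\Lambda^*(\sqrt P)$. ∎

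**Example 2.** The Laplace noise of Example 1 is infinitely divisible, so
$$E_0(P)=\frac12\Big[\sqrt{1+q^2P}-1-\ln\frac{1+\sqrt{1+q^2P}}2\Big]\sim\frac{q\sqrt P}2\qquad(P\to\infty).$$
This converse cannot be obtained by examining one pair of signals at a time. Draw the samples from a fine uniform grid with power $P$, and give each pair its own correlator, with weights $\operatorname{sgn}(s_{m,t}-s_{j,t})$. The Chernoff exponent of each pair is then asymptotic to $\frac q2\mathbb E|S-S'|\approx q\sqrt{P/3}$, which is larger. The gap arises because, in a bank, all pairwise tests must be differences of the same $M$ scores.

## 5 Conclusion and Future Aspects

We have treated the $M$-ary problem posed in [1], for finite constellations and for noise with a positive density and a finite fourth moment. For random signal sets, a single function $g$ determines weights that are optimal to any prescribed accuracy. Neither tuning the weights to the whole signal set nor adding an energy term improves the error exponent or the highest reliable rate. At zero rate, with the signals designed as well, the minimum-distance receiver is optimal in exponent.

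The main remaining problem is joint optimization at positive rates. Structured codebooks are known to beat independent random ones for some mismatched decoders [4], so $\max_pI^*(p)$ need not be the capacity of the class (1). It would also be of interest to strengthen Theorem 2(b) to an error probability tending to one, and to treat continuous constellations and bounded noise.

## Appendix

*Proof of Lemma 1.* Let $F_t$ and $\mu_t$ be the density and the mean of $Y_t$. Let $\mathbf z$ attain the maximum in (4), so that $\sum_t|w_tz_t|=\|\mathbf w\|_{(\tau)}$. Constants $A$ and $B$ are chosen below, in this order.

Let $F_t^+$ and $F_t^-$ be the normalized restrictions of $F_t$ to $\mu_t+[A,A+1]$ and $\mu_t-[A,A+1]$. Let $h_t$ be a quadratic polynomial on $[0,1]$, and zero elsewhere, with
$$\int h_tF_t=\int yh_tF_t=0,\qquad\int y^2h_tF_t=1.$$
Put $\vartheta=B\tau\operatorname{sgn}(\gamma)/\sqrt n$, with $\operatorname{sgn}0=1$. For large $C_L$, we have $|\vartheta|\le1$ and $|\vartheta h_t|\le1$.

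Define a product law $P'$ as follows. Draw independent $\xi_t\sim\text{Bernoulli}(|z_t|)$. If $\xi_t=1$, draw $Y_t$ from $F_t^{\operatorname{sgn}w_t}$, and otherwise draw it from $F_t(1+\vartheta h_t)$. Under $P'$,
$$\langle\mathbf w,\mathbf Y-\boldsymbol\mu\rangle\ge A\sum_t\xi_t|w_t|+\sum_t(1-\xi_t)w_t(Y_t-\mu_t).$$
The first sum has mean $\|\mathbf w\|_{(\tau)}$ and variance at most $\|\mathbf w\|_{(\tau)}^2$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/8$. The second sum has mean zero and variance at most $C_0\|\mathbf w\|_{(\tau)}^2$, where $C_0$ depends only on the family. With $A=2L+12\sqrt{C_0}$, we get
$$P'\{\langle\mathbf w,\mathbf Y-\boldsymbol\mu\rangle\ge L\|\mathbf w\|_{(\tau)}\}\ge\tfrac18-\tfrac1{36}.$$

Since $\|\mathbf z\|_1\le\tau\sqrt n$, passing to $P'$ shifts the mean of $\|\mathbf Y\|_2^2$ by $n\vartheta+O(\tau\sqrt n)$, and the variance is $O(n)$. These constants depend on $A$ but not on $B$. For large $B$, the energy therefore deviates from its original mean by at least $L\tau\sqrt n$, in the direction of $\operatorname{sgn}\gamma$, with probability at least $35/36$. So the event of the lemma has $P'$-probability at least $1/15$.

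The $t$-th likelihood ratio has mean one, and differs from one by $O(|z_t|+|\vartheta|)$. Hence $\mathbb E(dP'/dP)^2\le e^{C\tau^2}$ for a constant $C$. By the Cauchy–Schwarz inequality, the original probability is at least $e^{-C\tau^2}/225$. Since $\tau\ge1$, the factor $1/225$ can be absorbed into $C_L$. ∎

*Proof of Lemma 2.* We use two known tools.

First, let $(\omega_i,\mathbf v_i)$, $1\le i\le r$, be i.i.d., with $\omega_i\ge0$, $\mathbb E\omega_i=1$ and $\mathbf v_i\in\mathbb R^{n+1}$. For every $\lambda>0$,
$$\mathbb E\sup_H\Big|\frac1r\sum_i\omega_i1_H(\mathbf v_i)-\mathbb E\,\omega_11_H(\mathbf v_1)\Big|\le2\mathbb E[\omega_1;\omega_1>\lambda]+C\sqrt{\frac{n\lambda\ln(r+1)}r}. \tag{A.1}$$
Here $H$ ranges over open half-spaces and the whole space, and $C$ is an absolute constant. This follows by truncating at $\lambda$ and applying symmetrization, Sauer's lemma and the sub-Gaussian maximal inequality [17]. When $H$ is the whole space, it is the usual soft-covering estimate [18].

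Second, let $\mathsf T$ be the operator that resamples each coordinate from $p$ independently with probability $\alpha\in(0,1)$. Reverse hypercontractivity [15, Corollary 1.11] states that $\|\mathsf TF\|_{r_2}\ge\|F\|_{r_1}$ for positive $F$, whenever $r_2<r_1<1$ and $1-\alpha\le(1-r_1)/(1-r_2)$. Taking $r_1=-r_2=\alpha/2$ gives
$$\mathbb E(\mathsf TF)^{-\alpha/2}\le1/\mathbb EF\qquad\text{for }0<F\le1. \tag{A.2}$$

Below, $c>0$ is taken small enough. By Markov's inequality, a non-negative quantity with exponentially small mean is then at most $\zeta/2$ with probability tending to one.

*(ii) and (iv).* Condition on $\mathbf s_m$. Apply (A.1) with $\omega_j=k(\mathbf s_m,\mathbf s_j)$ and $\mathbf v_j=\hat{\mathbf Y}_j$, where $\mathbf Y_j\sim Q^n(\cdot|\mathbf s_m,\mathbf s_j)$. Take $\lambda=e^{nR'}$ with $I(S;S')<R'<R$. After averaging over $\mathbf s_m$, the first term of (A.1) is $2Q^n\{k>\lambda\}$. Both terms are exponentially small.

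Jensen's inequality lets us replace each $\mathbf Y_j$ by its conditional law. Thus the average over $m$ of
$$\sup_H\Big|\frac1{M-1}\sum_{j\ne m}k(\mathbf s_m,\mathbf s_j)\,Q^n(\hat{\mathbf Y}\in H|\mathbf s_m,\mathbf s_j)-Q^n(\hat{\mathbf Y}\in H|\mathbf S=\mathbf s_m)\Big|$$
is at most $\zeta/2$. The suprema inside (7), evaluated at the $M$ signals, are i.i.d. variables in $[0,1]$, so their average is at most $\pi+\zeta/2$. This proves the first bound in (ii). The second follows by exchanging the roles of $m$ and $j$.

Part (iv) follows from (8) and (A.1), with $\omega_m=1$ and $\mathbf v_m=(\mathbf s_m,\|\mathbf s_m\|_2^2)$.

*(iii).* The $(m,\mathbf y)$-marginal of $\Phi$ is $\frac1MQ^n(d\mathbf y|\mathbf s_m)\varrho_m(\mathbf y)$, where
$$\varrho_m(\mathbf y)=\frac1{M-1}\sum_{j\ne m}\frac{Q^n(\mathbf s_j|\mathbf s_m,\mathbf y)}{p^n(\mathbf s_j)}.$$
In Case B, apply (A.1) conditionally on $(\mathbf s_m,\mathbf Y)$, with $\frac1n\ln\lambda$ between $I_2$ and $R$. It shows that $\mathbb E|\varrho_m(\mathbf Y)-1|$ is exponentially small, which proves the claim.

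In Case A, consider $\Phi$ averaged over the signal set. Then $(\mathbf s_m,\mathbf s_j,\mathbf Y)\sim Q^n$, and the other signals are independent of this triple. The following hold except with exponentially small probability:

- the $j$-th summand is at most $e^{n(I_2+\epsilon/4)}$;
- the other summands total at most $(M-1)e^{n\epsilon/4}$;
- the density of $Q^n(\cdot|\mathbf s_m)$ with respect to the channel law is at most $e^{n(D(Q)+\epsilon/2)}$ at $\mathbf Y$.

The second statement is Markov's inequality. The other two are Chernoff bounds for i.i.d. variables that are bounded above. So outside a set of $\Phi$-measure $\zeta$, the marginal has density at most $\Gamma$ with respect to the true law of the message and the output.

*(i).* Write $Q(s|s')=(1-\alpha)Q_0(s|s')+\alpha p(s)$. For small $\alpha$, the kernel $Q_0$ is positive, maps $p$ to $p$, and has mutual information below some $R'<R$. Its normalized kernel $k_0$ satisfies $k(\cdot,\mathbf s')=\mathsf Tk_0(\cdot,\mathbf s')$.

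Partition the messages in advance into blocks whose sizes lie between $M'=\lceil e^{nR'}\rceil$ and $2M'$. Call a block $B$ *even* if
$$\Big\|\frac1{|B|}\sum_{j\in B}k_0(\cdot,\mathbf s_j)-1\Big\|_{L^1(p^n)}\le\zeta.$$
By (A.1) and Markov's inequality, all but $\zeta M$ messages lie in even blocks.

For $V\subset B$, let $G_V=\frac1{|B|}\sum_{j\in V}k(\cdot,\mathbf s_j)$, and put $\theta=(\beta/4)^{4/\alpha}$. Suppose that $B$ is even and $|V|\ge\beta|B|/2$. Then
$$F=\min\Big\{1,\ \frac1{|B|}\sum_{j\in V}k_0(\cdot,\mathbf s_j)\Big\}$$
has mean at least $\beta/2-\zeta\ge\beta/4$, and $G_V\ge\mathsf TF$. By (A.2),
$$p^n\{G_V\le\theta\}\le4\theta^{\alpha/2}/\beta=\beta/4.$$

The signals outside $B$ are independent of $G_V$. By Hoeffding's inequality, the number of them with $G_V\le\theta$ exceeds its conditional mean by $\zeta M$ with probability at most $e^{-2\zeta^2M}$. There are at most $M2^{2M'}$ pairs $(B,V)$. If $2c<R-R'$, then with probability tending to one no such excess occurs for any pair. Also $2M'\le\zeta M$ for large $n$.

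Now let $\mathcal U$ and $\mathcal V$ be given. The even blocks in which $V=\mathcal V\cap B$ has density at least $\beta/2$ have total size at least $(\beta/2-\zeta)M\ge\beta M/4$. For each of them, at least $(3\beta/4-2\zeta)M\ge\beta M/4$ messages $m\in\mathcal U$ satisfy $G_V(\mathbf s_m)>\theta$. Therefore
$$\sum_{m\in\mathcal U}\sum_{j\in\mathcal V}k(\mathbf s_m,\mathbf s_j)\ge\theta(\beta M/4)^2,$$
which is (i) with $\kappa=2+4/\alpha$. ∎
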